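# On the Lifetime of Controlled Divergence and the Neurons That Survive It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In standard parameterization with the cross-entropy loss, SGD on a network of width $n$ tolerates learning rates $\eta\asymp n^{-\alpha}$ with $1/2\le\alpha<1$, although the logits grow like $n^{1-\alpha}$. Haas et al. (2025) call this *controlled divergence* and analyze it for a fixed number of steps. With noisy labels, diverging logits mean a diverging loss, so a successful run must leave this regime. We ask when it does and what remains of the network.

We study three-layer networks with a frozen input layer. For a linear hidden layer on finite noisy data, and for a ReLU hidden layer on a single input, the loss returns to order one within $O(n^{2\alpha-1}\log n)$ steps. For the ReLU model with $C$ balanced classes we solve the transient. The number $m$ of active neurons and the loss $\mathcal L$ obey $m\asymp\min\{n,\ \eta^{-1}n^{1/C}\mathcal L^{1-2/C}\}$. This reveals a second critical exponent, $\alpha=1-1/C$. Above it the divergence ends because the weights shrink. Below it the divergence ends because almost all neurons die, and $n^{\alpha+1/C+o(1)}$ remain. For any label distribution spread over a large vocabulary, the count is $1/\eta$ up to logarithms.

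## 1 Introduction

Width-scaling theory classifies learning rates by what happens in a fixed number of steps as $n\to\infty$. Standard parameterization (SP) combines He initialization with one learning rate $\eta\asymp n^{-\alpha}$ for all layers. Haas et al. (2025) found that the cross-entropy (CE) loss opens a window $1/2\le\alpha<1$ between stable and catastrophic training in SP. In this window the logits diverge while the activations stay bounded. At the edge $\alpha=1/2$ the hidden features move by order one, and their experiments often place the best learning rate near this edge.

This leaves a puzzle. When an input can carry several labels, logit gaps of size $n^{1-\alpha}$ force a loss of the same size. Yet the language models of Haas et al. train successfully. Something that no fixed-time limit sees must bring the loss back down. The same paper contains a hint: large learning rates make ReLU activations sparse. We therefore ask:

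> *How long does controlled divergence last? And how much of the network is left when it ends?*

We answer both questions at the smallest depth at which the edge $\alpha=1/2$ appears. Our ReLU results concern a single input, as does the catapult analysis of Haas et al. Our contributions are:

**(a) The divergence is transient.** It ends within $O(n^{2\alpha-1}\log n)$ steps, and the time-averaged expected loss stays bounded from then on. At the edge, the regime lasts only $O(\log n)$ steps.

**(b) Loss and sparsity are tied by an exact scaling law.** For $C$ balanced classes,
$$m\asymp\min\{n,\ \eta^{-1}n^{1/C}\mathcal L^{1-2/C}\}$$
throughout the transient. The relation involves neither time nor the warmup schedule.

**(c) The regime splits at $\alpha=1-1/C$.** Above this value almost all initially active neurons survive the transient. Below it only $n^{\alpha+1/C+o(1)}$ do. The second phase is empty for two classes and fills the whole regime as $C\to\infty$.

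**(d) With a large vocabulary, the learning rate sets the effective width.** For every label distribution without heavy atoms, about $1/\eta$ neurons remain, whatever the initial width.

## 2 Background: Two trained layers under standard scaling

We fix the models here and discuss related work in Appendix A.

**Setting and notation.** Let $x(\xi)\in\mathbb R^n$ be the output of the input layer, and set
$$h(\xi)=W^2x(\xi),\qquad f(\xi)=W^3\phi(h(\xi))\in\mathbb R^C .$$
We freeze the input layer, whose updates vanish in the limit of Haas et al. Equivalently, we train all weights of a two-layer network with input dimension $n$. The entries of $W^2$ and $W^3$ start as independent $\mathcal N(0,2/n)$ variables.

SGD uses one i.i.d. example $(\xi_t,y_t)$ per step, the CE loss and learning rate $\eta_t$. We write $\sigma$ for the softmax, $\chi_t=\sigma(f_t(\xi_t))-e_{y_t}$ for the residual, $\mathcal L_t$ for the population loss and $\Pi$ for the projection onto $\mathbf 1^\perp\subset\mathbb R^C$. The relative size of one update is
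$$\epsilon_t=\sqrt n\,\eta_t .$$

**The linear model.** Here $\phi$ is the identity, while $x(\cdot)$ may be any nonlinear feature map. There are $N$ inputs, and their Gram matrix $\frac1n\langle x(\xi_j),x(\xi_l)\rangle$ has a positive definite limit.

**The ReLU model.** Here $\phi(h)=\max(h,0)$. There is one input, with $\|x\|^2=n$, and the labels have distribution $p$. Neuron $i$ is the pair $(h_i,a_i)$ with $a_i=\sqrt n\,W^3_{:,i}$, so all its coordinates start as $\mathcal N(0,2)$ variables. It is *active* if $h_i>0$. The logits and the update of an active neuron are
$$f=n^{-1/2}\sum_{\text{active}}h_ia_i,\qquad (h,a)\mapsto(h-\epsilon_t\,\chi_t\cdot a,\ \ a-\epsilon_t h\chi_t).\tag{1}$$
Inactive neurons never move again. We write $m_t$ for the number of active neurons.

## 3 Controlled divergence is a transient

**Theorem 1 (The divergence ends, informal).** *Suppose that every input–label pair has positive probability, and let $1/n\le\eta\le\epsilon_*/\sqrt n$ for a small constant $\epsilon_*$. In both models, the expected loss averaged over $\epsilon^{-2}$ steps from time $t$ is*
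$$O\big(1+n\eta\,e^{-\gamma\epsilon^2t}\big)$$
*for all $t$, with a constant $\gamma>0$. In the linear model, the resulting lifetime $\epsilon^{-2}\log(n\eta)$ is sharp up to a constant as $n\eta\to\infty$.*

Formal statements and proofs are in Appendix B. The mechanism is a discretization effect. Gradient flow conserves the imbalance between the two layers. A discrete step changes it at order $\epsilon^2$, and this change is a contraction whenever the logits are small compared with $\sqrt n$ times the squared weight norm. Label noise keeps them that small. Both layers therefore decay until the loss is of order one.

By then the hidden activations have root-mean-square size $O(n^{(\alpha-1)/2})$. So the features change by order one throughout the regime, because their initial values are erased. Theorem 1 does not say whether all neurons shrink or most of them die.

## 4 A second critical exponent separates shrinking from sparsification

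### 4.1 Saturated SGD is an exact subtraction scheme

In the settings below, one step raises the logit of the current label so much that the network predicts this label at the next step. Then $\chi_t=e_{y_{t-1}}-e_{y_t}$ up to a negligible error. Put $y=y_{t-1}$ and $y'=y_t$, and describe a neuron by
$$\lambda_{t,c}=h_t+\epsilon_t(a_{t,c}-a_{t,y}),\qquad c=1,\dots,C .$$
This is the preactivation it will have if the next label is $c$. For a constant learning rate and $y'\ne y$, the update (1) becomes
$$\lambda_{y'}\mapsto\lambda_{y'},\qquad \lambda_y\mapsto(1-2\epsilon^2)\lambda_y,\qquad \lambda_c\mapsto\lambda_c-\epsilon^2\lambda_y\quad(c\ne y,y').\tag{2}$$
Nothing changes if $y'=y$. For two classes the third rule is absent, so (2) preserves signs. From three classes on, it pushes coordinates through zero. A neuron with $\lambda_c<0$ dies the next time label $c$ appears.

### 4.2 Balanced classes leave $n^{\alpha+1/C}$ neurons

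Define
$$r_t=\exp\Big(-\frac1C\sum_{u<t}\epsilon_u^2\Big),\qquad \rho_t=\frac{r_t^{C-2}}{\epsilon_t},\qquad \bar\rho_t=\min(1,\rho_t),\qquad \Lambda_t=n\eta_t\,r_t^2\,\bar\rho_t^{\,C+1}.\tag{3}$$
Under uniform labels, (2) shrinks the spread of $\lambda$ like $r_t$ and its mean like $r_t^{C-1}$. The ratio of mean to spread is of order $\rho_t$. Once $\rho_t<1$, only neurons whose initial readout lies in a simplex of size $\rho_t$ remain active. This suggests $m_t\asymp n\bar\rho_t^{\,C-1}$ and $\mathcal L_t\asymp\eta_tm_t(r_t\bar\rho_t)^2\asymp\Lambda_t$. The next theorem confirms both.

**Theorem 2 (Sparsification law, informal).** *Consider the ReLU model with $C$ balanced classes. Let the learning rate be constant or slowly increasing, and a polylogarithmic factor away from both $1/n$ and $1/\sqrt n$. Until the time $T$ at which the loss reaches order $\log^2n$, we have $\mathcal L_t\asymp\Lambda_t$ and*
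$$m_t\asymp\min\big\{n,\ \eta_t^{-1}n^{1/C}\mathcal L_t^{1-2/C}\big\}.\tag{4}$$

For a constant learning rate $\eta=n^{-\alpha+o(1)}$, this gives two phases.

| | $\frac12\le\alpha<1-\frac1C$ | $1-\frac1C<\alpha<1$ |
|---|---|---|
| The divergence ends by | sparsification | shrinking |
| Limit of $n\eta^2T/\log n$ | $\frac{C\alpha}{C-1}-\frac12$ | $\frac{C(1-\alpha)}2$ |
| Active neurons $m_T$ | $n^{\alpha+1/C+o(1)}$ | $(\frac12+o(1))\,n$ |

For example, ten classes near the edge leave $n^{0.6+o(1)}$ neurons. By (4), a slow warmup that finishes before time $T$ does not change the order of this count.

### 4.3 A large vocabulary leaves about $1/\eta$ neurons

With many classes, the balance assumption can be dropped. The next result includes the regime $C\gg n$, which Haas et al. single out for language data.

**Theorem 3 (Large vocabulary, informal).** *Consider the ReLU model with a constant learning rate as in Theorem 2. Let $C\le\mathrm{poly}(n)$, and let $p$ be any distribution with $\max_cp_c\le1/\mathrm{polylog}(n)$. Then $\mathcal L_t\asymp\eta m_t$ throughout the transient. It lasts about $\epsilon^{-2}\log(1/\epsilon)$ steps and ends with $\Theta(\eta^{-1}\log^2n)$ active neurons.*

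This is (4) with $C=\infty$. The readout weights barely change, so the loss can only fall through the loss of neurons.

## 5 Discussion and future work

**Reading fixed-time limits.** In these models, the limit at $\alpha=1/2$ describes a transient of logarithmic length. The feature change of order one that accumulates during this transient erases the initial features, and it can remove all but a vanishing fraction of the neurons.

**Scope.** The counts in Theorems 2 and 3 refer to the end of the transient. They remain upper bounds forever, because dead neurons do not return, but we claim no later lower bound. For fixed $C$ and a fixed non-uniform $p$, we prove only Theorem 1. The readout then shrinks at different rates in different directions, and the count may differ.

**Several inputs and deeper networks.** Correlated inputs can revive a ReLU neuron, which our arguments exclude. Extending (4) to that case, to more trained layers or to Adam remains open. The dependence on $C$ gives a concrete prediction to test there.

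## Appendix A. Detailed related work

**Catapults.** Lewkowycz et al. (2020) introduced the single-input model in which a loss spike lowers the sharpness. Gess and Heydecker (2026) analyze such spikes for SGD with the quadratic loss. Huang et al. (2020) study catapults of linear networks with the logistic loss. Closest to our first question, Atanasov et al. (2025) observe that the CE loss rises and falls again over a wide window of learning rates, and they derive this window in a linear toy model. Theorem 1 proves such a return, uniformly in time and with its dependence on width.

**Label noise and imbalance.** A drift on the time scale of the inverse squared step size is known for small steps near a manifold of minimizers (Blanc et al., 2020; Li et al., 2022). Zhang et al. (2026) show that label noise shrinks two-layer linear networks. Our steps exceed the classical stability threshold by a factor that diverges with width. The imbalance matrix used for Theorem 1 comes from Arora et al. (2018) and Du et al. (2018). Wang et al. (2022) showed that large steps can reduce imbalance. The perceptron form of saturated CE updates appears in Tyurin (2025) and Musat and Boumal (2026).

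**Sparsification.** Sparse activations at large learning rates are reported by Andriushchenko et al. (2023), Meltzer et al. (2023), Liang et al. (2025) and Haas et al. (2025). Dufort-Labbé et al. (2024) model neuron death as a random walk with an absorbing boundary. In our regime the first-order kicks cancel, and neurons die through the second-order drift in (2). We know of no earlier version of the law (4) or of the threshold $1-1/C$.

## Appendix B. Formal statements and proofs

### B.1 Formal statements

Let $\bar{\mathcal L}_t$ be the average of $\mathbb E\mathcal L_u$ over $t\le u<t+\lceil\epsilon^{-2}\rceil$.

**Theorem 1.** *Consider either model, with a fixed data distribution in which every input–label pair has positive probability. There are $\epsilon_*,\gamma,B>0$ such that, for large $n$, every constant $\eta\in[1/n,\epsilon_*/\sqrt n]$, every input $\xi$ and every $t\ge0$,*
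$$\bar{\mathcal L}_t\le B\big(1+n\eta\,e^{-\gamma\epsilon^2t}\big),\qquad \tfrac1n\mathbb E\|\phi(h_t(\xi))\|^2\le B\big(e^{-\gamma\epsilon^2t}+(n\eta)^{-1}\big).$$
*In the linear model, also $\bar{\mathcal L}_t\ge B^{-1}n\eta\,e^{-B\epsilon^2t}$.*

For the other two theorems, put $\omega=(\log n)^{-J}$ and assume that the deterministic schedule satisfies
$$n\eta_0\ge\omega^{-2},\qquad \epsilon_t\le\omega^2,\qquad \eta_t\le\eta_{t+1}\le(1+\omega^2)\eta_t .\tag{H}$$
Every constant learning rate $n^{-\alpha}$ with $1/2<\alpha<1$ satisfies (H) for large $n$.

**Theorem 2.** *Fix $C\ge2$ and $\delta>0$, and let $J$ be a large enough constant. In the ReLU model, assume (H) and $\max_c|p_c-1/C|\le\omega^2$. Let $T$ be the first time with $\Lambda_T\le\log^2n$. For large $n$, with probability at least $1-\delta$, the following hold for all $1\le t\le T$:*

1. *The largest logit is that of $y_{t-1}$.*
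2. *$\mathcal L_t\asymp\Lambda_t$ and $m_t\asymp n\bar\rho_t^{\,C-1}$, and (4) holds.*
3. *$m_t=(\frac12+o(1))n$ whenever $\rho_t\ge1/\omega$.*

*The implied constants depend only on $C$ and $\delta$.*

**Theorem 3.** *Fix $b>0$, and let $J$ be a large enough constant. In the ReLU model, let $\eta$ be constant and assume (H), $C\le n^b$ and $\max_cp_c\le\omega^2$. With probability tending to one, there is a time*
$$T=\epsilon^{-2}\big(\log(1/\epsilon)+O(\log\log n)\big)$$
*such that $\mathcal L_t\asymp\eta m_t$ for all $1\le t\le T$, and $m_T\asymp\eta^{-1}\log^2n$.*

### B.2 Proof of Theorem 1

Matrix norms in this proof are Frobenius norms. The constants $\gamma,B>0$ depend only on the data and may change from line to line. We write $\mathbb E_t$ for the expectation over the example drawn at time $t$.

**A common form for both models.** Let the columns of $O$ be an orthonormal basis of the span of the features. Set $\hat x_j=O^\top x(\xi_j)/\sqrt n$, $P=W^2O$ and $Q=(\Pi W^3)^\top$, identifying $\mathbf 1^\perp$ with $\mathbb R^{C-1}$. In the ReLU model, keep only the rows of active neurons.

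With $g=P^\top Q$, the centered logits are $\sqrt n\,g^\top\hat x_j$. A step on input $j$ with residual $\chi$ is
$$P'=P-\epsilon QZ^\top,\qquad Q'=Q-\epsilon PZ,\qquad Z=\hat x_j\chi^\top .$$
In the ReLU model it is followed by the deletion of some rows.

**Consequences of label noise.** We have $\|Z\|\le B$. Given the input, the covariance of $\chi$ is that of $e_y$, which is positive definite on $\mathbf 1^\perp$. Hence
$$\mathbb E_tZZ^\top\succeq\gamma I,\qquad \mathbb E_tZ^\top Z\succeq\gamma I.\tag{5}$$
The loss on one example is at least $\max_cf_c-f_y$. It also equals $\langle\chi,f\rangle$ plus the entropy of $\sigma(f)$. Hence
$$\mathcal L\ge\gamma\sqrt n\,\|g\|,\qquad \sqrt n\,\mathbb E_t\langle Z,g\rangle\ge\mathcal L-\log C.\tag{6}$$

**A Lyapunov function.** Define
$$\mathcal E=\|P\|^2+\|Q\|^2,\qquad \Delta=PP^\top-QQ^\top,\qquad G=P^\top P,\qquad \Sigma=Q^\top Q .$$
Both $\|\Delta\|$ and $\|g\|$ are at most $\mathcal E$. Deleting rows cannot increase $\mathcal E$ or $\|\Delta\|$, so it suffices to bound them before deletion. Direct expansion gives
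$$\mathcal E'\le\mathcal E-4\epsilon\langle Z,g\rangle+B\epsilon^2\mathcal E,\qquad \Delta'=\Delta+\epsilon^2\big(QZ^\top ZQ^\top-PZZ^\top P^\top\big).\tag{7}$$
Since $P^\top\Delta P=G^2-gg^\top$ and $Q^\top\Delta Q=g^\top g-\Sigma^2$,
$$\|\Delta'\|^2\le\|\Delta\|^2-2\epsilon^2\big(\|GZ\|^2+\|Z\Sigma\|^2\big)+B\epsilon^2\|g\|^2+B\epsilon^4\mathcal E^2 .$$
We have $\|G\|^2+\|\Sigma\|^2\ge\gamma\mathcal E^2$. For small $\epsilon$, (5)–(7) therefore give
$$\mathbb E_t\|\Delta'\|^2\le\|\Delta\|^2-\gamma\epsilon^2\mathcal E^2+B\epsilon^2\mathcal E\|g\|,$$
$$\mathbb E_t\mathcal E'^2\le\mathcal E^2-\gamma\epsilon\,\mathcal E\|g\|+B\eta\,\mathcal E+B\epsilon^2\mathcal E^2 .$$
With these constants, let $\beta=\gamma/(2B)$ and $\mathcal V=\|\Delta\|^2+\beta\mathcal E^2\asymp\mathcal E^2$. If $\epsilon\le\beta\gamma/B$, the terms containing $\|g\|$ have a nonpositive sum. Young's inequality then yields, with new constants,
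$$\mathbb E_t\mathcal V'\le(1-\gamma\epsilon^2)\mathcal V+B\eta^2/\epsilon^2 .$$
Iterating and using $\eta/\epsilon^2=1/(n\eta)$, we get
$$\mathbb E\,\mathcal E_t\le B\big(e^{-\gamma\epsilon^2t}+(n\eta)^{-1}\big).$$
This bounds the activations, because $\frac1n\|\phi(h(\xi_j))\|^2=\|P\hat x_j\|^2$.

By (6) and (7),
$$4\eta(\mathbb E\mathcal L_u-\log C)\le\mathbb E\,\mathcal E_u-\mathbb E\,\mathcal E_{u+1}+B\epsilon^2\,\mathbb E\,\mathcal E_u .$$
Averaging over the window gives the upper bound on $\bar{\mathcal L}_t$.

**The lower bound in the linear model.** One step multiplies $[P,Q]$ on the right by a matrix of determinant $1-\epsilon^2\|Z\|^2$. The initial Gram matrix of $[P,Q]$ tends to $2I$. The AM–GM inequality for the eigenvalues of the Gram matrix at time $t$ thus gives $\mathbb E\,\mathcal E_t\ge\gamma e^{-B\epsilon^2t}$.

Moreover, $g'=g-\epsilon(GZ+Z\Sigma)+\epsilon^2Zg^\top Z$. Pairing this with $Z$ and using (5) gives $\|g\|+\mathbb E_t\|g'\|\ge\gamma\epsilon\,\mathcal E$. The claim follows from (6). ∎

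### B.3 The reference dynamics

From now on, $\tilde O$ hides powers of $\log n$ whose exponents do not depend on $J$. We take $J$ so large that every $\tilde O(\omega)$ below is $o(1/\log n)$. With probability tending to one, all initial coordinates of all neurons are at most $\log n$ in absolute value, and all $|h_0|\ge n^{-2}$. We work on this event and omit the neuron index.

The *reference dynamics* uses the true first residual $\chi_0=s-e_{y_0}$, where $s=\sigma(f_0)$, and then $\chi_t=e_{y_{t-1}}-e_{y_t}$. Define the linear map $V(z)(h,a)=(z\cdot a,\,hz)$ and set
$$M_0=I,\qquad M_{t+1}=(I-\epsilon_tV(\chi_t))M_t .$$
We write $(h_t,a_t)=M_t(h_0,a_0)$, even after the neuron has died.

Let $v_c=\Pi e_c$, $V_t=V(v_{y_t})$ and $U_t=(I+\epsilon_tV_{t-1})^{-1}M_t$. This change of variables removes the first-order oscillation. For $t\ge1$, multiplying out gives $U_{t+1}=(I+\Xi_t)U_t$, where
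$$\Xi_t=(I+\epsilon_{t+1}V_t)^{-1}\big[\epsilon_t^2(V_t-V_{t-1})V_{t-1}-(\epsilon_{t+1}-\epsilon_t)V_t\big].\tag{8}$$

Fix a large constant $D$. Call a set $\mathcal A$ of neurons with $h_0>0$ *admissible at time $t$* if

- it contains every such neuron with $h_1,\dots,h_t>n^{-D}$, and
- all its members have $h_1,\dots,h_t>-n^{-D}$.

Put $f_t^{\mathcal A}=n^{-1/2}\sum_{\mathcal A}h_ta_t$.

**Lemma 4.** *Let $T\le n^2$ and $\sum_{t<T}\epsilon_t^2=O(\log n)$. Suppose that for all $1\le t\le T$ and all admissible $\mathcal A$, coordinate $y_{t-1}$ of $f_t^{\mathcal A}$ exceeds the others by $\gamma\log^2n$. Then, for large $n$ and at each of these times, the true active set $\mathcal A$ is admissible and the true logits are $f_t^{\mathcal A}+o(1)$.*

*Proof.* By (8), $\|M_tM_u^{-1}\|=n^{O(1)}$ for $u\le t\le T$. Suppose that before time $t$ the true residuals are within $e^{-\gamma\log^2n/2}$ of the reference ones. By Duhamel's formula, the true matrix products differ from $M_1,\dots,M_t$ by less than any fixed power of $1/n$. This gives both conclusions at time $t$. The logit gap then gives the same residual bound at time $t$, and induction finishes the proof. ∎

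**Lemma 5.** *In the reference dynamics, $\lambda_{t+1}=(I+O(\omega^2))\lambda_t$ for $t\ge1$ and fixed $C$. If $\min_c\lambda_{t,c}>0$, then $h_u\ge\min_c\lambda_{t,c}$ for all $1\le u\le t$.*

*Proof.* Let $\lambda^\circ$ be the image of $\lambda_t$ under (2) with $\epsilon=\epsilon_t$. Then
$$\lambda_{t+1}=\lambda^\circ_{y'}\mathbf 1+\frac{\epsilon_{t+1}}{\epsilon_t}\big(\lambda^\circ-\lambda^\circ_{y'}\mathbf 1\big),$$
which gives the first claim.

Now suppose $\lambda_{t+1}>0$. Each $\lambda^\circ_c$ is a convex combination of $\lambda_{t+1,c}$ and $\lambda_{t+1,y'}$, so $\min\lambda^\circ\ge\min\lambda_{t+1}$. By (2), $\lambda_{t,y}>0$, and hence $\lambda_t\ge\lambda^\circ$. Iterate backwards and use $h_u=\lambda_{u,y_{u-1}}$. ∎

### B.4 Proof of Theorem 2

Put $k=C-1$ and $w_t=r_t^{k-1}=\epsilon_t\rho_t$. The component of $a$ along $\mathbf 1$ plays no role, so we take $a\in\mathbf 1^\perp$.

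The sequence $\rho_t$ is non-increasing. Both $\rho_t$ and $\Lambda_t$ change by a factor $1+O(\omega^2)$ per step, so $\Lambda_T\sim\log^2n$. For $t\le T$ we have $1\le\Lambda_t\le\sqrt n\,r_t^2$. It follows that
$$\sum_{t<T}\epsilon_t^2=O(\log n),\qquad T\le n^2,\qquad n\bar\rho_t^{\,k}\ge\Lambda_t/\eta_t\ge\sqrt n.\tag{9}$$
Since $f_0$ is tight, there is $\gamma>0$ such that $\max_cs_c\le1-\gamma$ with probability at least $1-\delta/2$. We work on this event.

**Step 1: Averaging the matrix product.** Split each matrix on $\mathbb R\times\mathbf 1^\perp$ into its block-diagonal and off-diagonal parts. By (8),
$$\Xi_u^{\rm d}=\epsilon_u^2(V_u-V_{u-1})V_{u-1}+O(\omega^2\epsilon_u^2),\qquad \Xi_u^{\rm o}=O(\epsilon_u^3+\epsilon_{u+1}-\epsilon_u).$$
For uniform labels, $\mathbb E(V_u-V_{u-1})V_{u-1}=-\frac1C\operatorname{diag}(k,I)$. Also $\mathbb E\,\Xi_u^{\rm o}=0$, because $\mathbf 1^\perp$ contains no nonzero permutation-invariant vector. Replacing the uniform distribution by $p$ changes each mean by $O(\omega^2)$ times the size of the term.

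Fix $t\le T$. For $1\le u\le t$, let $Y_u=(r_1/r_u)U_uU_1^{-1}$ and $X_u=(Y_u^{\rm d},Y_u^{\rm o}/\epsilon_t)$. Then
$$X_{u+1}=(\Gamma_u+R_u)X_u ,$$
where $\Gamma_u$ is left multiplication by $\operatorname{diag}(e^{-(k-1)\epsilon_u^2/C},I)$. The operator $R_u$ depends only on $(y_{u-1},y_u)$. With $b_u=\epsilon_u^2+(\epsilon_{u+1}-\epsilon_u)/\epsilon_t$,
$$\|R_u\|=O(b_u),\qquad \|\mathbb ER_u\|=O(\omega^2b_u),\qquad \sum_{u<t}b_u=O(\log n),\qquad \max_{u<t}b_u=O(\omega^2).$$
Apply Hoeffding's inequality to even and odd $u$ separately, and take a union bound. With probability tending to one, all partial sums of the $R_u$ are $\tilde O(\omega)$, simultaneously for all $t$.

Duhamel's formula reads
$$X_j=\Gamma_{j-1}\cdots\Gamma_1X_1+\sum_{u<j}\Gamma_{j-1}\cdots\Gamma_{u+1}R_uX_u .$$
The $\Gamma_u$ are contractions with $\|I-\Gamma_u\|=O(b_u)$, and $\|X_{u+1}-X_u\|=O(b_u)\|X_u\|$. Summation by parts therefore bounds the sum by $\tilde O(\omega)\max_{u<j}\|X_u\|$. By induction the $X_j$ are bounded, so
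$$Y_t^{\rm d}=\operatorname{diag}(w_t,I)+\tilde O(\omega),\qquad Y_t^{\rm o}=\tilde O(\omega\epsilon_t).$$
Finally, $U_1=I-\epsilon_0V(\Pi s)+O(\omega^2\epsilon_0)$. With $\hat s_t=(\epsilon_0/\epsilon_t)\Pi s$, we obtain
$$\frac{U_t}{r_t}=\begin{pmatrix}w_t+\tilde O(\omega)&-\epsilon_t\big(w_t\hat s_t+\tilde O(\omega)\big)^\top\\[2pt] -\epsilon_t\big(\hat s_t+\tilde O(\omega)\big)&I+\tilde O(\omega)\end{pmatrix}.\tag{10}$$

**Step 2: The determinant controls the contracting direction.** The upper left entry of (10) is too crude once $w_t\ll\omega$. However,
$$\det M_t=\prod_{u<t}(1-\epsilon_u^2|\chi_u|^2)$$
holds exactly, and $\mathbb E|\chi_u|^2=2k/C+O(\omega^2)$ for $u\ge1$. The same concentration bound gives $\det U_t=(1+\tilde O(\omega))r_t^{2k}$.

The lower right block of $U_t$ has determinant $(1+\tilde O(\omega))r_t^k$. Its Schur complement is therefore $(1+\tilde O(\omega))r_t^k$, with a *relative* error. Apply block elimination to (10), and then multiply by $I+\epsilon_tV_{t-1}$. With $y=y_{t-1}$, this gives
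$$\begin{aligned}
z&:=a_0+q_th_0,\qquad q_t=-\epsilon_t\big(\hat s_t+\tilde O(\omega)\big),\\
h_t&=\epsilon_tr_t\big[(1+\tilde O(\omega))\rho_th_0+(v_y-w_t\hat s_t+\tilde O(\omega))\cdot z\big],\\
a_t&=r_t\big[(I+\tilde O(\omega))z+(1+\tilde O(\omega))\,\epsilon_tw_th_0v_y\big].
\end{aligned}\tag{11}$$
The error terms are matrix coefficients, so they are the same for all neurons.

**Step 3: The shrinking phase, $\rho_t\ge1/\omega$.** Suppose a neuron with $h_0>0$ is missing from an admissible set. By (11), $\rho_uh_0=\tilde O(1)$ for some $u\le t$, and hence $\rho_th_0=\tilde O(1)$. There are $\tilde O(\omega n)$ such neurons, and each has $|h_t||a_t|=\tilde O(\epsilon_tr_t^2)$. Thus $|\mathcal A|=(\frac12+o(1))n$. Up to an error $\tilde O(\omega)\Lambda_t$ in the logits, we may sum over all neurons with $h_0>0$.

Over these neurons, $\frac1n\sum(h_0,a_0)(h_0,a_0)^\top=I+\tilde O(n^{-1/2})$, and (H) gives $n^{-1/2}\le\omega^2\epsilon_t$. Hence
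$$\tfrac1n\textstyle\sum h_0^2=1+\tilde O(\omega),\qquad \tfrac1n\sum zz^\top=I+\tilde O(\omega),\qquad \tfrac1n\sum h_0z=-\epsilon_t(\hat s_t+\tilde O(\omega)).$$
Inserting (11) and $\epsilon_t\rho_t=w_t\le1$ gives
$$f_t^{\mathcal A}=\Lambda_t\big[(1+w_t^2)v_y-2w_t\hat s_t+\tilde O(\omega)\big].$$
Since $2w_t\le1+w_t^2$ and $s_y-s_c\le1-\gamma$, coordinate $y$ exceeds every other coordinate by $\Theta(\Lambda_t)$.

**Step 4: The sparsification phase, $\rho_t<1/\omega$.** Now $w_t\le\omega$ and $\rho_t\le\bar\rho_t/\omega$. For $h_0>0$, (11) gives
$$\lambda_{t,c}=\epsilon_tr_t\big[\rho_th_0+z_c+\tilde O(\omega)(\rho_th_0+|z|)\big].\tag{12}$$
Let $\mathcal K(\rho)=\{\max_c(-z_c)<\rho h_0\}$. On $\mathbf 1^\perp$ we have $\max_c(-z_c)\asymp|z|$. We claim that, for some $\omega'=\tilde O(\omega)$, every admissible set satisfies
$$\mathcal K((1-\omega')\rho_t)\subseteq\mathcal A\subseteq\mathcal K((1+\omega')\rho_t).\tag{13}$$

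The left inclusion follows from (12) and Lemma 5. For the right inclusion, note that $\rho_0\ge\omega^{-2}$, so this phase starts only after $\Omega(\omega^{-2})$ steps. With probability tending to one, every class occurs in every window of $\log^2n$ steps before $T$. If $y_u=c$ in the last such window, a member of $\mathcal A$ has $\lambda_{u,c}=h_{u+1}>-n^{-D}$. By Lemma 5,
$$\lambda_{t,c}>-n^{-D}-\tilde O(\omega^2)|\lambda_t| .$$
Together with (12), this gives the right inclusion. In both inclusions the tolerance $n^{-D}$ is negligible, because $\epsilon_tr_t\rho_th_0=r_t^kh_0\ge n^{-k/4-2}$.

We next compute sums over these cones. If $q_t=0$, then $(h_0,z)$ is an isotropic Gaussian. Scaling and permutation symmetry give, with $\bar\rho=\min(1,\rho)$,
$$\mathbb P(\mathcal K(\rho))\asymp\bar\rho^{\,k},\qquad \mathbb E[1_{\mathcal K(\rho)}h_0z]=0,\qquad \mathbb E[1_{\mathcal K(\rho)}zz^\top]=\beta(\rho)I,\qquad \beta(\rho)\asymp\bar\rho^{\,k+2}.$$
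Since the density of $z$ decreases radially, $\mathbb P(\mathcal K(\kappa\rho))\le\kappa^k\,\mathbb P(\mathcal K(\rho))$ for $\kappa\ge1$.

A fixed shift $q_t=O(\omega^2)$ multiplies the density by $1+\tilde O(\omega^2)$, outside a set of superpolynomially small probability. The actual $q_t$ depends on the initialization through $s$. We therefore round it to a grid of mesh $n^{-10}$, which is negligible by (9), and take a union bound over the grid and over $t$.

On the cones we have $|z|=\tilde O(\bar\rho_t)$. By (9) and Bernstein's inequality, the sums over the neurons in $\mathcal K=\mathcal K(\rho_t)$ satisfy
$$|\mathcal K|\asymp n\bar\rho_t^{\,k},\qquad \sum_{\mathcal K}zz^\top=n\beta(\rho_t)\big(I+\tilde O(\omega^2)\big),\qquad \sum_{\mathcal K}h_0z=\tilde O(\omega^2)\,n\bar\rho_t^{\,k+1}.$$
Likewise, only $\tilde O(\omega)n\bar\rho_t^{\,k}$ neurons lie between the two cones in (13). Each of them has $\rho_th_0\asymp|z|=\tilde O(\bar\rho_t)$. Inserting (11) and using $\rho_t\le\bar\rho_t/\omega$, we conclude that
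$$|\mathcal A|\asymp n\bar\rho_t^{\,k},\qquad f_t^{\mathcal A}=n\eta_tr_t^2\,\beta(\rho_t)\big(v_y+\tilde O(\omega)\big).$$
Again coordinate $y$ leads by $\Theta(\Lambda_t)$.

**Step 5: Conclusion.** Lemma 4 transfers Steps 3 and 4 to the true dynamics. Since $1-p_y\asymp1$, the logit gaps give $\mathcal L_t\asymp\Lambda_t$.

It remains to derive (4). Put $\hat m=n\bar\rho^{\,C-1}$ and omit $t$. If $\rho\le1$, then $\Lambda=\eta\hat m(r\rho)^2$ and $(r\rho)^{C-2}=\eta\hat m/\sqrt n$. Hence $n\Lambda^{C-2}=(\eta\hat m)^C$. If $\rho\ge1$, then $\hat m=n$ and $n\Lambda^{C-2}=(n\eta)^C\rho^2\ge(n\eta)^C$. In both cases,
$$\hat m=\min\{n,\ \eta^{-1}n^{1/C}\Lambda^{1-2/C}\}.\qquad\blacksquare$$

The table in Section 4.2 follows from the theorem, because for constant $\eta=n^{-\alpha+o(1)}$, (3) becomes
$$\Lambda_t=n^{o(1)}\min\big\{n^{1-\alpha}e^{-2\epsilon^2t/C},\ \ n^{C\alpha-(C-1)/2}e^{-(C-1)\epsilon^2t}\big\}.$$

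### B.5 Proof of Theorem 3

Now $a\in\mathbb R^C$ is uncentered. We redefine $w_t=e^{-\epsilon^2t}$ and $\rho_t=w_t/\epsilon$, and work up to time $T_0=\lceil\epsilon^{-2}\log n\rceil\le n^2$. By Chernoff bounds, the labels have the following properties with probability tending to one:

- Each class occurs $\tilde O(\omega^2\epsilon^{-2})$ times.
- There are $\tilde O(\omega^2\epsilon^{-2})$ repetitions $y_u=y_{u-1}$.
- Every window of $\lceil1/\omega\rceil$ steps contains at least $1/(2\omega)$ distinct labels.

Given the initial preactivations, the coordinates of $f_0$ are i.i.d. $\mathcal N(0,2+o(1))$. Since $C\ge\omega^{-2}$, this gives $\|s\|_2=\tilde O(\omega)$ with probability tending to one. Omitting one neuron changes each $s_c$ by a factor $1+\tilde O(n^{-1/2})$ and makes $s$ independent of that neuron. Hence $s\cdot a_0=\tilde O(\omega)$ for all neurons.

**Step 1: The trajectory of one neuron.** Let $y=y_{t-1}$, $\iota_t=1\{y_t\ne y_{t-1}\}$ and $\bar h_t=h_t-\epsilon a_{t,y}$. The reference dynamics satisfies
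$$\begin{aligned}
\bar h_1&=(1+O(\epsilon^2))h_0-\epsilon\,s\cdot a_0,\\
\bar h_{t+1}&=(1-\epsilon^2\iota_t)\bar h_t-\epsilon^3\iota_ta_{t,y},\qquad h_{t+1}=\bar h_t+\epsilon a_{t,y_t},\\
a_t&=a_0-\epsilon h_0s+\epsilon h_te_y+\epsilon^2\sum_{u<t}(\chi_u\cdot a_u)\,e_{y_u}.
\end{aligned}\tag{14}$$
The last line follows by summation by parts. Solving the recursion for $\bar h$ gives
$$\bar h_t=(1+\tilde O(\omega^2))w_t\bar h_1-\epsilon\sum_{1\le u<t}\nu_ua_{u,y_{u-1}}.\tag{15}$$
The weights depend only on $t$ and the labels. They satisfy $0\le\nu_u\le\epsilon^2$ and $\sum\nu_u\le1$.

View these quantities as linear forms in $(\epsilon h_0,a_0)$, normed by the $\ell_1$ norm of their coefficients. Suppose that $\|a_{u,c}\|\le4$ for all $u<t$ and all $c$. Then (14) and (15) give $\|\epsilon h_t-w_t\epsilon h_0\|=\tilde O(\omega^2)$. The last line of (14) and the bound on class counts now give
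$$a_{t,c}=a_{0,c}+\epsilon w_th_0\,1\{c=y\}+\varphi_{t,c},\qquad \|\varphi_{t,c}\|=\tilde O(\omega).\tag{16}$$
This closes the induction.

Given the labels, $\sum_u\nu_ua_{0,y_{u-1}}$ is a centered Gaussian of variance $\tilde O(\omega^2)$. So, with probability tending to one, all neurons satisfy
$$h_t=\epsilon\big[(1+\tilde O(\omega^2))\rho_th_0+a_{0,y}+\tilde O(\omega)\big],\qquad 1\le t\le T_0.\tag{17}$$
The factor in front of $\rho_th_0$ is the same for all neurons.

**Step 2: The survivors.** Condition on the labels. Let $\rho_{t,c}=\rho_u$ for the last $u\le t$ with $y_{u-1}=c$, and let $\rho_{t,c}=\infty$ if there is none. Define
$$\mathcal B_\kappa=\{h_0>0\ \text{ and }\ a_{0,c}>-\rho_{t,c}h_0-\kappa\ \text{ for all }c\}.$$
The relative error in (17) matters only when $\rho_uh_0=\tilde O(1)$. Hence every admissible set lies between $\mathcal B_{-\omega'}$ and $\mathcal B_{\omega'}$, for some $\omega'=\tilde O(\omega)$. With $\Psi$ the distribution function of $\mathcal N(0,2)$,
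$$\mathbb P(\mathcal B_\kappa\mid h_0)=\prod_c\Psi(\rho_{t,c}h_0+\kappa)\qquad(h_0>0).$$

Let $S_t=\mathbb P(\mathcal B_0)$, and let $T$ be the first time with $n\eta S_T\le\log^2n$. One step changes one factor of the product, and every factor lies in $[1/2,1]$. So $S_{t+1}\ge S_t/2$, and $n\eta S_T\asymp\log^2n$.

If $\rho_t\ge\log n$, then $S_t\ge1/4$. If $\rho_t\le1/\log n$, the distinct labels in the last window give
$$S_t\le\Psi(2)^{1/(2\omega)}+\mathbb P(h_0>\log n)\le1/n .$$
Thus $T$ has the stated size. For $t\le T$ we also have $nS_t\ge\sqrt n$.

**Step 3: Survival hardly biases any single class.** Let $t\le T$. Values of $h_0$ with $\mathbb P(\mathcal B_{\omega'}\mid h_0)<n^{-3}$ contribute negligibly. For all other values,
$$\sum_c\big(1-\Psi(\rho_{t,c}h_0+\omega')\big)\le3\log n.\tag{18}$$
For $0\le\zeta\le\log n$, the Mills ratio gives
$$\Psi(\zeta+\omega')-\Psi(\zeta-\omega')=\tilde O(\omega)\big(1-\Psi(\zeta+\omega')\big).$$
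For larger $\zeta$, the left side is superpolynomially small. With (18), this shows $\mathbb P(\mathcal B_{\omega'}\setminus\mathcal B_{-\omega'})=\tilde O(\omega)S_t$. Neurons in this difference have $\rho_th_0=\tilde O(1)$.

If $t\ge\lceil1/\omega\rceil$, at least $1/(2\omega)$ terms of (18) have $\rho_{t,c}\le(1+\omega)\rho_t$. Hence $1-\Psi(\rho_th_0)=\tilde O(\omega)$. For smaller $t$ we have $\rho_t\ge\omega^{-2}/2$ and $S_t\ge1/4$. In both cases,
$$\mathbb E\big[1_{\mathcal B_0}(1-\Psi(\rho_th_0))\big]=\tilde O(\omega)S_t .$$
Given $h_0$ and $\mathcal B_0$, the $a_{0,c}$ are independent Gaussians, each truncated below at a point at most $-\rho_th_0$. The formulas for truncated Gaussian moments then give
$$\rho_t\,\mathbb E[1_{\mathcal B_0}h_0a_{0,c}]=\tilde O(\omega)S_t,\qquad \mathbb E[1_{\mathcal B_0}a_{0,c}a_{0,c'}]=\big(2\cdot1\{c=c'\}+\tilde O(\omega)\big)S_t .$$

**Step 4: Conclusion.** Given the labels, the initial neurons are i.i.d. Apply Bernstein's inequality with a union bound over $t$, $c$ and $c'$. Relative to $nS_t$, the sampling error is $\tilde O((1+\rho_t)(nS_t)^{-1/2})$.

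This error is $\tilde O(\omega)$. If $\rho_t\le\log n$, use $nS_t\ge\sqrt n$. Otherwise $S_t\ge1/4$ and $\rho_t/\sqrt n\le1/(n\eta)\le\omega^2$. Hence every admissible set has size $m=(1+\tilde O(\omega))nS_t$ and satisfies
$$\rho_t\sum_{\mathcal A}h_0a_{0,c}=\tilde O(\omega)m,\qquad \sum_{\mathcal A}a_{0,c}a_{0,c'}=\big(2\cdot1\{c=c'\}+\tilde O(\omega)\big)m .$$
Multiplying (16) by (17) and summing gives
$$f^{\mathcal A}_{t,c}=\eta\Big[\Big(2m+w_t^2\sum_{\mathcal A}h_0^2\Big)1\{c=y\}+\tilde O(\omega)m\Big].$$
Here $w_t^2\sum_{\mathcal A}h_0^2=O(m)$. Indeed, either $\rho_t\ge\log n$ and $m\asymp n$, or $w_t\le\epsilon\log n$.

So coordinate $y$ leads every other coordinate by $\Theta(\eta m)$, which is $\Omega(\log^2n)$ for $t\le T$. Lemma 4 now gives $\mathcal L_t\asymp\eta m_t$ and $m_T\asymp nS_T\asymp\eta^{-1}\log^2n$. ∎
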